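# Personalized Federated Learning: Small Batches Adapt in Exponentially Fewer Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

In the meta-learning formulation of personalized federated learning, $n$ users share an initialization, and each adapts it with a few gradient steps. We ask how many steps are needed when the model may be designed freely, subject to an $L$-smooth per-sample loss with bounded gradient and a stepsize $\alpha\le 1/L$. For binary classification, we prove worst-case upper and lower bounds that match up to an *additive* constant. With $\alpha=1/L$ and exact gradients, as in the objective of Per-FedAvg, the answer is $\frac12\log_2 n$. With batches of size $D$, where $\ln n\le D\le n^{0.99}$, it is $\frac12\log_2(D\ln n)$. The best batch size is of order $\log n$ and needs only $\log_2\ln n$ steps. We also exhibit users on which one exact gradient step beats random guessing by only $O(1/n)$ for every model, whereas one step on a small batch can gain $\Theta(1/\log n)$. Finally, any learning rule that uses $M$ samples can be carried out in $\log_2M+O(1)$ gradient steps, and this is optimal.

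## 1 Introduction

In personalized Federated Learning (FL), each of $n$ users has a data distribution $p_i$ and a loss $f_i(w)=\mathbb E_{z\sim p_i}[l(w;z)]$. Following Model-Agnostic Meta-Learning (MAML) [2], Fallah, Mokhtari, and Ozdaglar [1] train a shared initialization by solving

$$\min_{w\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i\big(w-\alpha\nabla f_i(w)\big).\tag{1}$$

For $\alpha\le1/L$, they analyze the convergence of their method, Per-FedAvg, to a stationary point of (1). Their bound contains a bias term of order $1/D$, where $D$ is the batch size of the inner step, and they control it by taking $D$ large. They also bound the heterogeneity of the users in terms of distances such as Total Variation (TV).

A better training algorithm can at most reach the minimum of (1). One could hope to go further with a richer model, more adaptation steps, or more data per step. Consider, for instance, users who label the same messages as relevant or irrelevant, each by a different rule. About $\log n$ labels suffice to tell the users apart. It is less clear how quickly gradient descent can act on those labels.

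In this paper, we answer this question over all smooth models. We extend (1) to $k$ steps on batches of size $D$ (Section 2) and introduce a family of hard instances (Section 3). We then determine the number of steps needed to bring the average loss close to the users' average Bayes error (Section 4). With $\lambda=1+\alpha L$, it is as follows, up to an additive constant.

| Batch size | Steps necessary and sufficient |
|---|---|
| $1\le D\le\ln n$ | $\log_\lambda\ln n+\Theta(\ln n/D)$ |
| $\ln n\le D\le n^\theta$, for fixed $\theta<1$ | $\frac12\log_\lambda(D\ln n)$ |
| $D\ge n$, including exact gradients | $\frac12\log_\lambda n$ |

Thus no fixed number of steps is enough. Moreover, the large-batch limit used in (1) needs exponentially more steps than the best batch size. The reason is that a gradient step expands distances by at most $\lambda$. Exact gradients of very different users may lie within about $n^{-1/2}$ of each other. Batch gradients can be about $D^{-1/2}$ apart and still identify the user.

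**Related Work.** Much of the work following [1] concerns the cost of training. Wang et al. [3] remove the bias with constant-size batches, and Ji et al. [4] analyze multi-step MAML. Hanzely et al. [5] prove lower bounds on training for a different personalized objective. The quality of the adapted model has mainly been studied for particular model classes, such as linear models and two-layer networks [6, 7, 8].

The closest results concern the expressive power of gradient descent. Finn and Levine [9] show that one gradient step on a deep network can approximate any learning algorithm. They do not bound $\alpha L$, and our results show that such universality fails in the setting of [1]. Abbe and Sandon [10] and Abbe et al. [11] simulate arbitrary learners by stochastic gradient descent. The latter show that small batches can be more powerful than large ones when gradients have limited precision, a separation that disappears in exact arithmetic. Their simulation takes a number of steps at least linear in the sample size. Our separation holds in exact arithmetic, and our simulation takes an optimal, logarithmic number of steps with $\alpha\le1/L$. Unlike theirs, our models are not claimed to be efficiently computable. We know of no earlier matching bounds for the quantities in the table.

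Several of our tools are classical. The lower bounds use Parseval's identity as in [12, 13], the expansion bound for gradient steps from [14], and Assouad's comparison of neighboring distributions [15]. The upper bounds use exponential shifts [16], region growing [17], and Lasry–Lions regularization [18]. Using parameters as a clock and a memory follows [10, 11].

## 2 Personalization via Several Steps on Finite Batches

We consider binary classification on $\mathcal Z=\mathcal X\times\{\pm1\}$, where $\mathcal X$ is any finite set. A *federation* is a list $p_1,\dots,p_n$ of distributions on $\mathcal Z$. A randomized classifier $h:\mathcal X\to[-1,1]$ has error $\ell(h,z)=(1-yh(x))/2$ on $z=(x,y)$. We write

$$\operatorname{err}_i(h)=\mathbb E_{p_i}[\ell(h,z)],\qquad \operatorname{err}_i^*=\min_h\operatorname{err}_i(h),\qquad \operatorname{err}^*=\frac1n\sum_i\operatorname{err}_i^*.$$

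A *model* is a dimension $d$ together with a loss $l:\mathbb R^d\times\mathcal Z\to\mathbb R$ common to all users. Starting from $w_0^i=w$, user $i$ runs

$$w_{t+1}^i=w_t^i-\frac\alpha D\sum_{z\in\mathcal D_t^i}\nabla l(w_t^i;z),$$

where the $\mathcal D_t^i$ are independent batches of $D$ samples from $p_i$. We allow $D=\infty$, in which case batch averages are expectations. The personalized objective is

$$F_{k,D}(w)=\frac1n\sum_{i=1}^n\mathbb E\big[f_i(w_k^i)\big].$$

Problem (1) is the minimization of $F_{1,\infty}$. We also write $f=\frac1n\sum_if_i$.

## 3 Hadamard Federations

Let $N$ be a power of two, and let $\chi_1,\dots,\chi_N:[N]\to\{\pm1\}$ be the rows of a Hadamard matrix. The federation $\mathcal H(N,m)$ has input space $[m]\times[N]$, which we view as $m$ *blocks* of size $N$. It has $N2^m$ users, indexed by $i=(a,\sigma)\in[N]\times\{\pm1\}^m$. Each user draws $x=(b,\xi)$ uniformly and labels it by

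$$h_i(b,\xi)=\sigma_b\,\chi_a(\xi).$$

Hence $\operatorname{err}^*=0$. The index $a$ makes the exact gradients of different users nearly equal. The signs $\sigma$ force the adapted parameters to distinguish users who disagree on only one block.

## 4 Theoretical Results

In this section, we state the lower bounds, the constructions that match them, and the resulting step counts. All proofs are in the Appendix. Every model is required to satisfy two assumptions.

**Assumption 1.** For every $z$, the function $l(\cdot;z)$ is twice continuously differentiable, with $\|\nabla l\|\le B$ and $\|\nabla^2l\|\le L$.

This is the condition under which [1, Section 4.1] relates heterogeneity to TV distance.

**Assumption 2.** For all $w$ and $x$, we have $l(w;x,\pm1)\ge0$ and $l(w;x,1)+l(w;x,-1)\ge1$.

This says that the model cannot fit both labels at once. It holds for the probability of failing to output the correct label, for half the squared error, and for half the cross-entropy in bits. It implies $f_i\ge\operatorname{err}_i^*$.

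Rescaling $w$ replaces $(L,\alpha,B)$ by $(1,\alpha L,B/\sqrt L)$. From now on, we therefore take

$$L=1,\qquad \alpha\in(0,1],\qquad\lambda=1+\alpha,\qquad B\ge1.$$

Every $1$-smooth loss with values in $[0,1]$ satisfies the gradient bound with $B=1$. We fix $\epsilon\in(0,1/8]$ and put $\epsilon_0=\epsilon/4$. Constants hidden in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ depend only on $\alpha$, $B$, $\epsilon$, and, where it appears, $\theta$.

**Definition 4.1.** The *adaptation complexity* $k^*(n,D)$ is the smallest $k$ such that, for every federation of $n$ users, some model and some initialization $w$ satisfy $F_{k,D}(w)\le\operatorname{err}^*+\epsilon$.

The model and the initialization may depend on the whole federation. A lower bound on $k^*$ therefore applies regardless of how training is done.

### 4.1 On the Limits of Smooth Models

**Proposition 4.2.** *Consider $\mathcal H(N,m)$, and let $\eta=B\big((mN)^{-1/2}+D^{-1/2}\big)$. For every model, initialization $w$, and number of steps $k$,*

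$$F_{k,D}(w)\ge\frac12-\frac{\eta^2}2\big(\lambda^{2k}-1\big).\tag{2}$$

*If $m\ge2$, then also*

$$F_{k,D}(w)\ge\frac12-B\eta\lambda^k\left(\frac2{\sqrt m}+\frac{\sqrt{2k}}{m-1}\right),\tag{3}$$

*and, for every integer $0\le T\le k$, with the convention $0\cdot\infty=0$,*

$$F_{k,D}(w)\ge\frac12-\frac{TD}{2m}-\frac{B^2\lambda^{k-T}}m.\tag{4}$$

The main inequality is (3). A model may learn part of $a$ and use it to read $\sigma$ faster in later steps. We show that a step which does so gives up some of its expansion factor $\lambda$. This is why $\sqrt k$ appears instead of $k$, which is what makes (3) sharp for polynomially large batches.

**Remark 4.3.** Each user of $\mathcal H(N,m)$ is at TV distance $1/2$ from the average distribution. The TV estimate of [1] then gives $\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\le B^2$. By (6) below, this quantity is at most $B^2/(mN)$ for every model. For $m=1$, the estimate is thus loose by a factor of at least $n/2$.

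### 4.2 Models That Attain the Limits

The upper bounds pass through an intermediate object. For $0<\delta\le T^{-1/2}$, a *$(T,\delta)$-rule* consists of:

- a feature map $\phi:\mathcal Z\to\mathbb R^{q}$ with $\|\phi(z)\|\le1$;
- sets $C_1,\dots,C_J\subset\mathbb R^q$ at pairwise distance at least $\delta$;
- classifiers $h_1,\dots,h_J$.

The rule computes the mean $\mu$ of $\phi$ over the first $T$ batches and outputs $h_j$ if $\mu\in C_j$. If $\mu$ lies in none of the sets, it is charged error $1$.

The next lemma shows that gradient descent can amplify the separation $\delta$ at the full rate $\lambda$.

**Lemma 4.4.** *For every $(T,\delta)$-rule, there is a model with values in $[0,1]$ and Lipschitz Hessians that has the following property. For every data distribution and every $k\ge T+\log_\lambda(1/\delta)+O(1)$, the expected loss after $k$ steps from the origin exceeds the expected error of the rule by at most $\epsilon_0$.*

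The loss of this model is the failure probability of a randomized classifier that may abstain. It remains to find well-separated rules, even when users are arbitrarily close to one another.

**Lemma 4.5.** *In each of the following cases, every federation of $n$ users has a $(T,\delta)$-rule whose expected error, averaged over the users, is at most $\operatorname{err}^*+3\epsilon_0$:*

*(a) $D<\infty$, $\ T=\lceil2\ln(2n)/(\epsilon_0^2D)\rceil$, and $\delta=\epsilon_0/\sqrt{TD(1+\ln n)}$;*

*(b) $n\le D\le\infty$, $\ T=\lceil256\,\epsilon_0^{-5}\rceil$, and $\delta=\epsilon_0^2/(8\sqrt{nT})$.*

### 4.3 The Number of Adaptation Steps

**Theorem 4.6.** *Fix $\theta\in(0,1)$, and let $n$ be sufficiently large.*

*(i) If $1\le D\le\ln n$, then*
$$\Omega\Big(\frac{\ln n}D\Big)-O(1)\le k^*(n,D)-\log_\lambda\ln n\le O\Big(\frac{\ln n}D\Big).$$

*(ii) If $\ln n\le D\le n^\theta$, then $k^*(n,D)=\frac12\log_\lambda(D\ln n)\pm O(1)$.*

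*(iii) If $n\le D\le\infty$, then $k^*(n,D)=\frac12\log_\lambda n\pm O(1)$.*

*In the remaining range $n^\theta<D<n$,*
$$\tfrac12\log_\lambda D-O(1)\le k^*(n,D)\le\tfrac12\log_\lambda(D\ln n)+O(1).$$

In particular, $\min_Dk^*(n,D)=\log_\lambda\ln n\pm O(1)$, and this value is attained at $D=\Theta(\log n)$.

We next return to a single step. On a Hadamard federation, the best loss without adaptation is $1/2$, so the following result measures the entire benefit of personalization.

**Theorem 4.7.** *Let $n\ge4$ be a power of two, and let $8\ln(4n)\le D\le\infty$. On $\mathcal H(n/2,1)$,*

$$\frac12-\inf F_{1,D}(w)=\Theta\Big(\frac1n+\frac1D\Big),$$

*where the infimum is over all models and initializations. In particular, the optimal value of (1) is at least $\frac12-3\alpha B^2/n$ for every model.*

For $D\ll n$, almost all of the attainable gain comes from the term $1/D$. Passing to exact gradients removes the bias of the inner step, but on this federation it removes most of the benefit as well.

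The same tools give an exchange rate between gradient steps and samples.

**Corollary 4.8.** *The following statements hold on all distributions on $\mathcal Z$ simultaneously, up to an additive $\epsilon$ in expected loss.*

*(a) Every learning rule that uses $M$ samples is matched by some model after $\log_\lambda M+O(1)$ steps with batch size $M$. Some rules need $\log_\lambda M-O(1)$ steps for every model and every batch size.*

*(b) For every model, initialization, and $D\le\infty$, the result of $k$ steps is matched by a learning rule that uses $O(\lambda^{2k})$ samples.*

**Remark 4.9.** The upper bounds show that the lower bounds cannot be raised, and they are not proposed as practical architectures. The Lipschitz constants of their Hessians may grow with $n$, and we do not claim that training finds the required initialization. For $n^\theta<D<n$, Theorem 4.6 gives the leading term but leaves an additive gap of at most $\frac12\log_\lambda\ln n+O(1)$.

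## 5 Conclusion

We studied how far gradient-based personalization can be improved by the choice of model, under the smoothness and stepsize conditions used for Per-FedAvg. With exact gradients, $\frac12\log_{1+\alpha L}n$ steps are necessary and sufficient, up to an additive constant. Batches of logarithmic size reduce this to $\log_{1+\alpha L}\ln n$, and no batch size does better. The inner batch size therefore affects what the personalized objective can achieve, as well as how accurately it can be estimated.

## References

[1] A. Fallah, A. Mokhtari, and A. Ozdaglar, "Personalized federated learning: A meta-learning approach," arXiv:2002.07948, 2020.

[2] C. Finn, P. Abbeel, and S. Levine, "Model-agnostic meta-learning for fast adaptation of deep networks," *ICML*, 2017.

[3] B. Wang, Z. Yuan, Y. Ying, and T. Yang, "Memory-based optimization methods for model-agnostic meta-learning and personalized federated learning," *JMLR*, vol. 24, 2023.

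[4] K. Ji, J. Yang, and Y. Liang, "Theoretical convergence of multi-step model-agnostic meta-learning," arXiv:2002.07836, 2020.

[5] F. Hanzely, S. Hanzely, S. Horváth, and P. Richtárik, "Lower bounds and optimal algorithms for personalized federated learning," *NeurIPS*, 2020.

[6] N. Saunshi, Y. Zhang, M. Khodak, and S. Arora, "A sample complexity separation between non-convex and convex meta-learning," *ICML*, 2020.

[7] L. Collins, A. Mokhtari, and S. Shakkottai, "How does the task landscape affect MAML performance?," arXiv:2010.14672, 2020.

[8] G. Cheng, K. Chadha, and J. Duchi, "Federated asymptotics: A model to compare federated learning algorithms," arXiv:2108.07313, 2021.

[9] C. Finn and S. Levine, "Meta-learning and universality: Deep representations and gradient descent can approximate any learning algorithm," *ICLR*, 2018.

[10] E. Abbe and C. Sandon, "On the universality of deep learning," *NeurIPS*, 2020.

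[11] E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro, "On the power of differentiable learning versus PAC and SQ learning," *NeurIPS*, 2021.

[12] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," *STOC*, 1994.

[13] S. Shalev-Shwartz, O. Shamir, and S. Shammah, "Failures of gradient-based deep learning," *ICML*, 2017.

[14] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," *ICML*, 2016.

[15] P. Assouad, "Deux remarques sur l'estimation," *C. R. Acad. Sci. Paris*, vol. 296, 1983.

[16] G. L. Miller, R. Peng, and S. C. Xu, "Parallel graph decompositions using random shifts," *SPAA*, 2013.

[17] P. D. Seymour, "Packing directed circuits fractionally," *Combinatorica*, vol. 15, 1995.

[18] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, vol. 55, 1986.

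# Appendix

## A Intermediate Notes

Fix a smooth nonincreasing function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The letter $C$, without a subscript, denotes universal constants. In particular, these do not depend on any dimension.

If $g:\mathbb R^d\to[0,1]$ has a $K$-Lipschitz gradient, then $\|\nabla g\|^2\le K$. Indeed, the steps $\pm\nabla g/K$ respectively raise and lower $g$ by at least $\|\nabla g\|^2/(2K)$.

If every coordinate of a vector $\mu$ is an integer multiple of $1/M$, then

$$\|\mu\|^2\ge\|\mu\|_1/M.\tag{5}$$

**Lemma A.1.** *For every nonempty $A\subset\mathbb R^d$ and $\varrho>0$, there is a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ near $A$ and vanishes where $\operatorname{dist}(\cdot,A)\ge\varrho$. It satisfies $\|\nabla\psi\|\le C/\varrho$ and $\|\nabla^2\psi\|\le C/\varrho^2$, and its third derivative is bounded.*

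*Proof.* We use the following result of [18]. If $g$ is bounded and $K$-Lipschitz on a Hilbert space and $t>0$, then

$$g_t(x)=\sup_{x'}\inf_{x''}\Big[g(x'')+\frac{\|x'-x''\|^2}{2t}-\frac{\|x'-x\|^2}t\Big]$$

has a $(2/t)$-Lipschitz gradient, and $\max\{\inf g,\ g-K^2t/2\}\le g_t\le g$.

Apply this to $g=(1-\operatorname{dist}(\cdot,A)/\varrho)_+$ with $t=\varrho^2/4$, and convolve with a sufficiently narrow mollifier. We obtain a smooth $\tilde g$ with values in $[0,1]$ and bounded third derivative, such that $|\tilde g-g|\le1/4$ and $\|\nabla^2\tilde g\|\le8/\varrho^2$. Hence $\|\nabla\tilde g\|\le\sqrt8/\varrho$. Take $\psi=1-\zeta(3\tilde g)$. ∎

## B Proof of Proposition 4.2

Draw the user $i=(a,\sigma)$ uniformly. Draw the inputs of all batches independently of $i$, and let $w_t$ be the resulting trajectory. For a random vector $X$, write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$. Decompose the update for one sample as

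$$G(w;x,y):=w-\alpha\nabla l(w;x,y)=P(w;x)+yQ(w;x).$$

The map $G$ is $\lambda$-Lipschitz in $w$, and $\|Q\|\le\alpha B$.

For a deterministic point $w$ and a block $c$, let $S_c(w)=\mathbb E_\xi[\chi_a(\xi)Q(w;(c,\xi))]$. This depends on the user only through $a$. Parseval's identity and the independence of the signs give

$$|S_c(w)|_2\le\frac{\alpha B}{\sqrt N},\qquad \alpha\,|\nabla f_i(w)-\nabla f(w)|_2=\Big|\frac1m\sum_c\sigma_cS_c(w)\Big|_2\le\frac{\alpha B}{\sqrt{mN}}.\tag{6}$$

**The spread of the trajectories.** Define a deterministic reference trajectory by $\bar w_0=w_0$ and $\bar w_{t+1}=\mathbb E_x[P(\bar w_t;x)]$. At time $t$, let

$$V_c=\mathbb E_{x\in\text{block }c}\big[G(w_t;x,h_i(x))-G(\bar w_t;x,h_i(x))\big],\qquad\bar V=\frac1m\sum_cV_c,$$

$$r_t=|w_t-\bar w_t|_2,\qquad\nu_t^2=\frac1m\sum_c\mathbb E\|V_c-\bar V\|^2.$$

Since $\|V_c\|\le\lambda\|w_t-\bar w_t\|$, the variance identity gives $|\bar V|_2^2\le\lambda^2r_t^2-\nu_t^2$.

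The vector $w_{t+1}-\bar w_{t+1}$ is the sum of three terms: $\bar V$, the vector $\frac1m\sum_c\sigma_cS_c(\bar w_t)$, and a sampling error with second moment at most $\alpha^2B^2/D$. By (6),

$$r_{t+1}\le\sqrt{\lambda^2r_t^2-\nu_t^2}+\alpha\eta.\tag{7}$$

Dropping $\nu_t$ and using $r_0=0$ gives $r_t\le\eta(\lambda^t-1)$. Inserting this bound back into (7) yields

$$r_{t+1}\le\lambda r_t-\frac{\nu_t^2}{2\eta\lambda^{t+1}}+\alpha\eta.$$

Divide by $\lambda^{t+1}$ and sum over $t<k$. Since $\sum_{t\ge0}\alpha\lambda^{-t-1}=1$, we obtain $\sum_{t<k}\nu_t^2\lambda^{-2t-2}\le2\eta^2$. By the Cauchy–Schwarz inequality,

$$\sum_{t<k}\nu_t\lambda^{-t-1}\le\eta\sqrt{2k}.\tag{8}$$

**Proof of (2).** Let $\hat w=\mathbb E[w_k]$, so that $|w_k-\hat w|_2\le r_k$. Each input receives each label from half of the users, so $f\ge1/2$ by Assumption 2. Smoothness and (6) give

$$F_{k,D}(w_0)\ge f(\hat w)+\mathbb E\big\langle\nabla f_i(\hat w)-\nabla f(\hat w),\,w_k-\hat w\big\rangle-\frac{r_k^2}2\ge\frac12-\eta r_k-\frac{r_k^2}2.$$

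Substituting $r_k\le\eta(\lambda^k-1)$ proves (2).

**Proof of (3).** Draw a block $b$ uniformly, independently of everything else. Let $i'$ be obtained from $i$ by flipping $\sigma_b$, and run user $i'$ on the same inputs. Primes denote the quantities of user $i'$.

The triples $(i,b,\text{inputs})$ and $(i',b,\text{inputs})$ have the same law. Hence, for a fresh uniform input $x$ in block $b$, both $l(w_k;x,h_i(x))$ and $l(w_k';x,-h_i(x))$ have mean $F_{k,D}(w_0)$. Assumptions 1 and 2 then imply

$$2F_{k,D}(w_0)\ge\mathbb E\big(1-B\|w_k-w_k'\|\big)_+.\tag{9}$$

The difference $w_{t+1}-w_{t+1}'$ is the batch average of

$$Y(x)=G(w_t;x,h_i(x))-G(w_t';x,h_{i'}(x)).$$

Outside block $b$, the labels agree, so $\|Y(x)\|\le\lambda\|w_t-w_t'\|$. Let $\bar Y=\frac1{m-1}\sum_{c\ne b}(V_c-V_c')$ be the mean of $Y$ outside block $b$, and put

$$Z(x)=(Y(x)-\bar Y)\,\mathbf 1\{x\in\text{block }b\}.$$

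Then $\|Y(x)-Z(x)\|\le\lambda\|w_t-w_t'\|$ for every $x$.

Every $Y(x)$ is within $2\alpha B$ of $w_t-w_t'$, so $\|Z(x)\|\le4\alpha B$. Since $Z$ vanishes outside one block, its batch average deviates from its mean by at most $4\alpha B/\sqrt{mD}$ in $|\cdot|_2$. That mean is

$$\mathbb E_x[Z]=\frac{V_b-V_b'+2\sigma_bS_b(\bar w_t)-\bar Y}m=\frac{(V_b-\bar V)-(V_b'-\bar V')}{m-1}+\frac{2\sigma_bS_b(\bar w_t)}m.$$

Both $|V_b-\bar V|_2$ and $|V_b'-\bar V'|_2$ equal $\nu_t$. Therefore, by (6), the distance $\Delta_t=|w_t-w_t'|_2$ satisfies

$$\Delta_{t+1}\le\lambda\Delta_t+\frac{2\nu_t}{m-1}+\frac{4\alpha\eta}{\sqrt m},\qquad\Delta_0=0.$$

Unrolling this recursion and using (8), we get

$$\Delta_k\le\eta\lambda^k\Big(\frac{2\sqrt{2k}}{m-1}+\frac4{\sqrt m}\Big).$$

Together with (9), this proves (3).

**Proof of (4).** Let $E$ be the event that the first $T$ batches contain no input from block $b$. Then $\Pr(E)\ge1-TD/m$, and $w_T=w_T'$ on $E$. For every $x$,

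$$\|Y(x)\|\le\lambda\|w_t-w_t'\|+2\alpha B\,\mathbf 1\{x\in\text{block }b\}.$$

The later batches are independent of $E$, so $\mathbb E[\mathbf 1_E\|w_k-w_k'\|]\le2B\lambda^{k-T}/m$. Restricting the expectation in (9) to $E$ proves (4). ∎

## C Proof of Lemma 4.4

**The model.** Discard any empty set $C_j$. The parameter is $w=(s,u,v)\in\mathbb R\times\mathbb R^q\times\mathbb R^J$. Here $s$ is a clock, $u$ stores the mean feature, and $v$ selects the classifier.

Let $R\ge1$ be a large universal constant. Let $\kappa$ be $\epsilon_0$ times a small universal constant, chosen after $R$. Put

$$\omega=\frac{\alpha\kappa}{\sqrt T},\qquad\varrho=\frac{\alpha^3\kappa^3\delta}3,\qquad A_j=[T\omega,\infty)\times\alpha^3\kappa^3C_j.$$

Then $\varrho<\omega$ and $4\varrho\le\kappa$. The sets $A_j$ are at least $3\varrho$ apart. Thus the functions $\psi_j(s,u)$ that Lemma A.1 gives for $A_j$ and $\varrho$ have disjoint supports. Define

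$$\varphi(r)=\zeta\Big(\frac r{2R}\Big)\int_0^r\Big(1-\frac12\zeta\Big(\frac t{2\varrho}\Big)\Big)\zeta\Big(\frac t\kappa\Big)dt,$$

$$\pi_j(v)=\big(1-\zeta(\|v\|)\big)\,\zeta\Big(8-\frac{8v_j}{\|v\|}\Big),\qquad\pi_j(0)=0.$$

On the support of $\pi_j$, we have $\|v\|\ge1$ and $v_j\ge\frac34\|v\|$. These supports are therefore disjoint, and $\|\nabla^2\pi_j\|\le C$.

The loss is $l=1-\epsilon_0/4-(g_1+\dots+g_5)$, where

$$\begin{aligned}
g_1&=\kappa\int_0^{s/\sqrt T}\zeta(|t|)\,dt&&\text{(advances the clock)},\\
g_2&=\kappa\omega^2\,\zeta(3s/\omega-3T+3)\,\zeta(\|u\|)\,\langle\phi(z),u\rangle&&\text{(reads the data)},\\
g_3&=\kappa\varrho\,\zeta(\|v\|/\varrho)\sum_j\psi_j(s,u)\,v_j&&\text{(selects a direction)},\\
g_4&=\int_0^{\|v\|}\varphi(r)\,dr&&\text{(amplifies it)},\\
g_5&=(1-\epsilon_0)\sum_j\pi_j(v/R)\,\frac{1+yh_j(x)}2&&\text{(predicts)}.
\end{aligned}$$

All five terms are smooth and have bounded third derivatives.

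**The range of the loss.** We have $0\le\varphi(r)\le\min\{r,2\kappa\}$, and $\varphi(r)=0$ for $r\ge4R$. Hence

$$|g_1|+\dots+|g_4|\le(6+8R)\kappa\le\epsilon_0/4.$$

It follows that

$$0\le g_5\le1-l\le g_5+\epsilon_0/2.\tag{10}$$

The values of $g_5$ at the two labels sum to at most $1-\epsilon_0$. So the two values of $1-l$ are nonnegative and sum to at most $1$. This proves that $l\in[0,1]$ and that Assumption 2 holds.

**Smoothness.** By the product rule and Lemma A.1, each of $g_1,g_2,g_3$ has Hessian norm at most $C\kappa\le1/4$. The choice of $R$ gives $\|\nabla^2g_5\|\le C/R^2\le1/2$.

The function $g_1+g_2$ depends only on $(s,u)$, and $g_4$ depends only on $v$. Thus $H=\nabla^2(g_1+g_2+g_4)$ is block diagonal. Its $v$-block has eigenvalues $\varphi'(r)$ and $\varphi(r)/r$, where $r=\|v\|$. There are three cases.

- If $r\le2\varrho$, both eigenvalues equal $1/2$. Hence $\|H\|\le1/2$, and $g_5$ vanishes.
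- If $2\varrho<r<R$, both lie in $[0,1]$. Hence $\|H\|\le1$, and $g_3$ and $g_5$ vanish.
- If $r\ge R$, both are at most $C\kappa$ in absolute value. Hence $\|H\|\le1/2$, and $g_3$ vanishes.

In each case, $\|\nabla^2l\|\le1$. By Appendix A, also $\|\nabla l\|\le1\le B$, so Assumption 1 holds.

**The first $T$ steps.** Descent on $l$ is ascent on $g_1+\dots+g_5$. Suppose that $t<T$ and that the iterate has $s=t\omega$, $\|u\|<1$, and $v=0$.

Near this point, both cutoffs in $g_2$ equal $1$, and $g_5$ vanishes. So does $g_3$, because $\omega>\varrho$. Also, $\nabla g_4=0$ at this point. The step therefore leaves $v=0$, adds $\omega$ to $s$, and adds $\alpha^3\kappa^3/T$ times the batch mean of $\phi$ to $u$. By induction,

$$w_T=(T\omega,\ \alpha^3\kappa^3\mu,\ 0).$$

**The remaining steps.** Suppose that $\mu\in C_j$. We claim that for all $t\ge T$, whatever the later batches are, $(s,u)\in A_j$ and $v=r_te_j$ for some $r_t\ge0$.

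Near such a point, $g_2=0$, $\psi_j=1$, and all other $\psi_{j'}$ vanish. Thus $u$ stays fixed and $s$ does not decrease. The gradients of $g_3$, $g_4$, and $g_5$ are multiples of $e_j$, and that of $g_5$ is a nonnegative multiple. Consequently,

$$r_{t+1}\ge r_t+\alpha\big[\varphi(r_t)+\kappa\varrho\,\zeta(r_t/\varrho)+\kappa r_t\,\zeta'(r_t/\varrho)\big].$$

The last term in the bracket is at least $-r_t/4$, and it vanishes when $r_t\ge2\varrho$. Moreover,

$$\varphi(r)\ge\max\{r/2,\ r-2\varrho\}\ \text{ on }[0,\kappa],\qquad\varphi(r)\ge\kappa/2\ \text{ on }[\kappa,2R].$$

Hence $r_t$ is nondecreasing, which proves the claim. Its growth has three phases.

1. We have $r_{T+1}=\alpha\kappa\varrho$. Each further step multiplies $r_t$ by at least $1+\alpha/4$ until $r_t\ge4\varrho$. This takes $O(1)$ steps.
2. While $4\varrho\le r_t\le\kappa$, we have $r_{t+1}-2\varrho\ge\lambda(r_t-2\varrho)$. This takes at most $\log_\lambda(\kappa/\varrho)+1=\log_\lambda(1/\delta)+O(1)$ steps.
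3. While $\kappa\le r_t\le2R$, each step adds at least $\alpha\kappa/2$. This takes $O(1)$ steps.

From then on, $\pi_j(v/R)=1$, and (10) gives $l(w_k;z)\le\ell(h_j,z)+\epsilon_0$ for every $z$. If $\mu$ lies in no $C_j$, the loss is at most $1$, which is what the rule is charged. ∎

## D Proof of Lemma 4.5

**Part (a).** Let $h_j$ be a Bayes classifier of user $j$, and let $M=TD$. Take $\phi(z)=e_z$, so that $\mu$ is the empirical distribution of the $M$ samples. Write $\operatorname{err}_\mu$ for the empirical error.

Let $X_1,\dots,X_n$ be independent exponential variables with mean $\beta=\epsilon_0/(1+\ln n)$. Let $C_j$ consist of the empirical distributions of $M$ samples that satisfy

$$X_j-\operatorname{err}_\mu(h_j)\ge X_{j'}-\operatorname{err}_\mu(h_{j'})+\epsilon_0\beta\qquad\text{for all }j'\ne j.$$

Suppose that $\mu\in C_j$ and $\mu'\in C_{j'}$, with $j\ne j'$. Adding the two defining inequalities gives

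$$\|\mu-\mu'\|_1\ge\big\langle\mu-\mu',\ \ell(h_{j'},\cdot)-\ell(h_j,\cdot)\big\rangle\ge2\epsilon_0\beta.$$

By (5), $\|\mu-\mu'\|^2\ge2\epsilon_0\beta/M\ge\delta^2$, so the sets are separated as required.

Now fix $\mu$. For every real $t$, we have $\Pr(X_j\ge t+\epsilon_0\beta)\ge e^{-\epsilon_0}\Pr(X_j\ge t)$. Conditioning on the other variables, we see that $\Pr(\mu\in C_j)$ is at least $e^{-\epsilon_0}$ times the probability that $j$ maximizes $X_j-\operatorname{err}_\mu(h_j)$. Summing over $j$ shows that $\mu$ lies in none of the sets with probability at most $\epsilon_0$.

If user $i$ obtains $\mu\in C_j$, then

$$\operatorname{err}_i(h_j)\le\operatorname{err}_i^*+\max_{j'}X_{j'}+2\max_{j'}\big|\operatorname{err}_\mu(h_{j'})-\operatorname{err}_i(h_{j'})\big|.$$

The second term has mean at most $\beta(1+\ln n)=\epsilon_0$. By Hoeffding's lemma and the sub-Gaussian maximal inequality, the third has mean at most $\sqrt{2\ln(2n)/M}\le\epsilon_0$. The average excess error thus has expectation at most $3\epsilon_0$, and some realization of the $X_j$ attains this bound.

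**Part (b).** We form groups $I_1,I_2,\dots$ of users in stages, until no user remains. At stage $j$, let $U$ be the set of remaining users. Choose a user of $U$ whose Bayes error $t_0$ is smallest, and let $h_j$ be a Bayes classifier for that user. Define

$$U(t)=\{i\in U:\operatorname{err}_i(h_j)\le t\},\qquad t_{r+1}=t_r+\frac{\epsilon_0^2}{4\sqrt{|U(t_r)|}}.$$

Stop at the first $r$ with $|U(t_{r+1})|\le(1+\epsilon_0)|U(t_r)|$. Set $I_j=U(t_r)$, and remove all of $U(t_{r+1})$ from $U$. Over all stages, at most $\epsilon_0n$ users are removed without joining a group.

For $r'\le r$, we have $|U(t_{r'})|\ge(1+\epsilon_0)^{r'}$. Since $1-(1+\epsilon_0)^{-1/2}\ge\epsilon_0/4$, it follows that

$$t_r-t_0\le\frac{\epsilon_0^2}4\sum_{r'\ge0}(1+\epsilon_0)^{-r'/2}\le\epsilon_0.$$

By the choice of $t_0$, every $i\in I_j$ satisfies $\operatorname{err}_i(h_j)\le\operatorname{err}_i^*+\epsilon_0$.

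Let the $j$-th coordinate of $\phi(z)$ be $\sqrt{|I_j|/n}\;\ell(h_j,z)$. Then $\|\phi\|\le1$. Put $\mu_i=\mathbb E_{p_i}[\phi]$. If $i\in I_j$ and $i'$ belongs to a later group, then the $j$-th coordinates of $\mu_i$ and $\mu_{i'}$ differ by at least

$$\sqrt{\frac{|I_j|}n}\cdot\frac{\epsilon_0^2}{4\sqrt{|I_j|}}=\frac{\epsilon_0^2}{4\sqrt n}=:\Gamma.$$

Let $C_j$ be the union of the closed balls of radius $\Gamma/4$ about the points $\mu_i$ with $i\in I_j$. These sets are at least $\Gamma/2\ge\delta$ apart. By Chebyshev's inequality, a user of $I_j$ misses $C_j$ with probability at most $16/(\Gamma^2TD)\le\epsilon_0$.

The ungrouped users, the misses, and the use of $h_j$ each contribute at most $\epsilon_0$ to the average excess error. ∎

## E Proof of Theorem 4.6

**Upper bounds.** In Lemma 4.5(a), $TD=O(D+\ln n)$. Combining it with Lemma 4.4 gives, for every finite $D$,

$$k^*(n,D)\le\tfrac12\log_\lambda\big((D+\ln n)\ln n\big)+O(1+\ln n/D).$$

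For $D\ge n$, Lemma 4.5(b) gives $k^*(n,D)\le\frac12\log_\lambda n+O(1)$. These two estimates contain all the stated upper bounds.

**Lower bounds.** Let $s=\lfloor\log_2n\rfloor$ and $k=k^*(n,D)$. For $1\le m\le s$, the federation $\mathcal H(2^{s-m},m)$ has at least $n/2$ users. Complete it to $n$ users by repeating one of them. Since losses are nonnegative, some model and initialization satisfy $F_{k,D}\le2\epsilon\le1/4$ on $\mathcal H(2^{s-m},m)$ itself. We use three values of $m$.

First, take $m=1$. Then $\eta\le3B/\sqrt{\min\{n,D\}}$, and (2) gives

$$k\ge\tfrac12\log_\lambda\min\{n,D\}-O(1).$$

This covers (iii) and the remaining range.

Second, for (ii), take $m=\lfloor(1-\theta)s\rfloor\ge2$. Then $m2^{s-m}\ge n^\theta\ge D$, so $\eta\le2B/\sqrt D$. If $k\ge\log_\lambda n$, there is nothing to prove. Otherwise $k=O(m)$, and (3) gives $\lambda^k=\Omega(\sqrt{mD})$, as required.

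Third, for (i), take $m=s$ and $T=\min\{k,\lfloor m/(4D)\rfloor\}$. By (4), $\lambda^{k-T}\ge m/(8B^2)$. For large $n$, this forces $T<k$, and hence

$$k\ge\Big\lfloor\frac m{4D}\Big\rfloor+\log_\lambda\frac m{8B^2}.\qquad∎$$

## F Proof of Theorem 4.7

The upper bounds on the gain follow from (2), with $k=m=1$, $N=n/2$, and $\lambda^2-1\le3\alpha$.

For the converse, suppose first that $D<\infty$. View the users' classifiers $h_j$ as vectors in $\{\pm1\}^N$. Let $C_j$ consist of the vectors $\mu\in D^{-1}\mathbb Z^N$ such that $\langle\mu,h_j\rangle=1$ and $\langle\mu,h_{j'}\rangle\le1/2$ for all $j'\ne j$.

These sets are at $\ell_1$-distance at least $1/2$ from one another and from the origin. By (5), the corresponding Euclidean distances are at least $(2D)^{-1/2}$.

Let $\kappa$ be a small universal constant, and put $\varrho=\alpha\kappa/(3\sqrt{2D})$. Apply Lemma A.1 to the sets $\alpha\kappa C_j$. The resulting functions $\psi_j$ have disjoint supports and vanish near the origin. Define

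$$l(w;x,y)=\frac12-\kappa y\Big(\zeta(\|w\|)\,w_x+\varrho^2\sum_j\psi_j(w)h_j(x)\Big).$$

This loss takes values in $[0,1]$, sums to $1$ over the two labels, and has Hessian norm at most $C\kappa\le1$. It therefore satisfies both assumptions.

One step from the origin gives $w_1=\alpha\kappa\mu$, where $\mu$ is the batch mean of $ye_x$. For user $i$, we have $\langle\mu,h_i\rangle=1$, and so

$$f_i(w_1)=\frac12-\frac{\alpha\kappa^2}N-\kappa\varrho^2\sum_j\psi_j(w_1)\frac{\langle h_j,h_i\rangle}N.$$

Distinct users disagree on at least half of the inputs. Hoeffding's inequality thus gives $\Pr(\mu\notin C_i)\le ne^{-D/8}\le1/4$. The last sum equals $1$ when $\mu\in C_i$, and it is always at least $-1$. Hence

$$F_{1,D}(0)\le\frac12-\frac{2\alpha\kappa^2}n-\frac{\alpha^2\kappa^3}{36D}.$$

For $D=\infty$, use the same model without the sum over $j$. ∎

## G Proof of Corollary 4.8

**Part (a).** Take $T=1$ and $\phi(z)=e_z$. Use one singleton set for each empirical distribution of $M$ samples, so that we may take $\delta=1/M$. Assign to each singleton the output of the learning rule, averaged over the orderings of the sample and over the rule's own randomness. Since $\ell$ is affine in $h$, this leaves the expected error unchanged. Now apply Lemma 4.4.

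For sharpness, consider $\mathcal H(1,m)$. Memorizing $M=\lceil m\ln(1/\epsilon)\rceil$ samples gives expected error at most $\epsilon$. By (4) with $T=0$, a loss of at most $2\epsilon\le1/4$ requires $\lambda^k\ge m/(4B^2)$, whatever the batch size.

**Part (b).** Let $A$ be a constant. Run a second trajectory $\tilde w_t$ that uses only the first $\min\{D,\lceil A\lambda^{2k-t}\rceil\}$ samples of batch $t$. When $D=\infty$, it draws that many fresh samples. The total number of samples is $O(A\lambda^{2k})$.

At $w_t$, the gradients on the subsample and on the full batch differ by at most $B/\sqrt{A\lambda^{2k-t}}$ in expected norm. Every update is $\lambda$-Lipschitz, so

$$\mathbb E\|\tilde w_k-w_k\|\le\frac{\alpha B}{\sqrt A}\sum_{t\ge0}\lambda^{-t/2}\le\frac\epsilon B$$

for a sufficiently large $A=O(1)$. The expected losses of the two trajectories thus differ by at most $\epsilon$.

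Finally, output the classifier whose error on $(x,y)$ is

$$\frac{l(\tilde w_k;x,y)}{l(\tilde w_k;x,1)+l(\tilde w_k;x,-1)}.$$

By Assumption 2, this is at most $l(\tilde w_k;x,y)$. ∎
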